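# The price of safety in generalized Nash equilibrium seeking with unknown player dynamics**Abstract.** We study how fast players with unknown nonlinear dynamics can reach a variational generalized Nash equilibrium without ever leaving the coupled constraint set. The pseudo-gradient is strongly monotone and Lipschitz on a known closed convex set, with condition number $\kappa$. It is measured only at the players' actual decisions. The players start at rest at a strictly feasible point and follow sampled set-points through stable loops, of which only a transient bound is known. Let $\Lambda$ be the transient gain times a bound on the initial distance to equilibrium, divided by the initial safety margin. We design a controller that is safe at all times and converges exponentially to the exact equilibrium. It halves its error bound every $\tilde O(\kappa+\Lambda\kappa^{2/3})$ sampling periods. We then prove that, with sufficiently many players, every deterministic safe controller needs $\tilde\Omega(\kappa+\Lambda\kappa^{2/3})$ periods for the first halving in the worst case, even under two affine constraints. Thus, up to logarithms, safety has no worst-case cost when $\Lambda\le\kappa^{1/3}$, and costs a factor $\Lambda/\kappa^{1/3}$ otherwise.

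Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a generalized Nash equilibrium (GNE) problem, the players share constraints that often express physical limits. Such constraints must hold during the search for an equilibrium as well as at its end. Penalty methods [15] and control barrier functions (CBFs) [1] are the main tools for enforcing them. Meng, Li and Pavel [13] recently gave distributed CBF dynamics that are safe and converge to the exact variational GNE (v-GNE), for affine constraints and integrator players. They left three directions open: nonlinear constraints, discrete time, and general linear or nonlinear players.

The last direction changes the problem. Under a CBF design, the players slide along an active constraint, each taking up the resource exactly as fast as others release it. If one responds sooner than expected, the constraint is violated. Players with uncertain dynamics therefore need a margin proportional to their speed. Yet if they learn the game by measurement, they must come very close to the boundary to locate an equilibrium that lies on it. We ask how much time this conflict costs.

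Existing results do not answer this question. Feedback equilibrium seeking [2] handles stable nonlinear plants, but does not enforce coupled constraints on their transients. Safe feedback optimization [5] does enforce state constraints. It uses a full plant model, and its convergence results concern optima interior to those constraints. Reference governors [8] steer safely toward a target that is already known. The discrete-time algorithms in [11,12] have no plant dynamics.

Our contributions are the following.

1. We give a sampled-data controller for any known closed convex constraint set and for unknown, heterogeneous, exponentially stable nonlinear players. From a strictly feasible rest point, it is safe at and between sampling times. In strongly monotone Lipschitz games, it converges to the exact v-GNE with time constant $\tilde O(\kappa+\Lambda\kappa^{2/3})$ periods (Theorem 1).
2. We prove a lower bound that matches up to logarithms, for deterministic controllers and sufficiently many players (Theorem 2). It covers centralized controllers, and it holds even if the only uncertainty about the players is their timing.
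3. We show that following the interior-point path can take $\Omega(\Lambda\kappa)$ periods per halving (Section 5). Our controller instead approaches the boundary repeatedly to measure, and withdraws from it to travel.

The model differs from that of [13] in three ways. Each player measures its own partial gradient, instead of evaluating it from a known cost. The initial point is strictly feasible, which cannot be avoided here (Remark 4). Finally, we count sampling periods, not computation or messages.

Several ingredients have precedents. The safety test is that of a reference governor [8], and the resulting travel time is a quasihyperbolic length [9]. Contracted feasible sets are used in derivative-free play [6]. Extrapolation of anchored proximal sequences underlies recent optimal high-order methods [10,17,19], and Lemma 4 is a variant of that device. The exponent $2/3$ is familiar from ball-oracle optimization [4]. The lower bound follows the resisting-oracle scheme of [3,14], and its term $\kappa$ is known [18]. The main new construction is the game of Lemma 7, which withholds information in proportion to the safety margin.

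Section 2 formulates the problem. Section 3 designs and analyzes the controller. Section 4 proves the lower bound, Section 5 gives an example, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B(x,\rho)$ is a closed ball, and $(a)_+=\max\{a,0\}$. The projection onto a closed convex set $\mathcal Y$ is $\Pi_{\mathcal Y}$, and its normal cone is $N_{\mathcal Y}$. A point $y$ solves $\mathrm{VI}(\mathcal Y,F)$ if $0\in F(y)+N_{\mathcal Y}(y)$. Constants in $O$ and $\Omega$ are absolute, and a tilde hides powers of $\log(2\kappa)$.

## 2 Preliminaries and game setup

### 2.1 Preliminary concepts

We use the following standard facts [7]. Let $\mathcal Y$ be nonempty, closed and convex, and let $\Psi$ be continuous and $\mu'$-strongly monotone on $\mathcal Y$.

- **(F1)** $\mathrm{VI}(\mathcal Y,\Psi)$ has a unique solution $\bar y$, and $\|y-\bar y\|\le\|w\|/\mu'$ whenever $w\in\Psi(y)+N_{\mathcal Y}(y)$.
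- **(F2)** For $\lambda>0$, the solution of $\mathrm{VI}(\mathcal Y,\Psi+\lambda(\cdot-c))$ is a nonexpansive function of $c$, and it equals $\bar y$ at $c=\bar y$.

### 2.2 Game setup

Player $i\in\{1,\dots,N\}$ minimizes a cost $J_i(x_i,x_{-i})$, convex and differentiable in $x_i$, subject to $x\in\mathcal X$. The set $\mathcal X\subset\mathbb R^n$ is closed and convex. The pseudo-gradient is $F=\operatorname{col}\{\nabla_{x_i}J_i\}$, and the v-GNE $x^*$ is the solution of $\mathrm{VI}(\mathcal X,F)$.

**Assumption 1.** $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathcal X$. We write $\kappa=\theta/\mu$.

**Assumption 2.** $\mathbb B(x(0),s)\subset\mathcal X$ and $\|x(0)-x^*\|\le D$, where $0<s\le D$.

Round $k\ge1$ is the time interval $((k-1)T,kT]$. During it, player $i$ tracks a constant set-point $\zeta_i^k$. We put $\zeta^0=x(0)$.

**Assumption 3.** The decisions are continuous in time. For a constant $M\ge1$, all $i$ and $k$, and all $t$ in round $k$,

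$$\|x_i(t)-\zeta_i^k\|\le M\sum_{l=1}^k4^{\,l-k}\,\|\zeta_i^l-\zeta_i^{l-1}\|. \tag{1}$$

**Remark 1.** Consider a player $\dot\xi=f(t,\xi,\zeta_i)$, $x_i=o(\xi)$, with a steady-state map $\pi$ such that $o(\pi(\zeta_i))=\zeta_i$. Suppose it starts at steady state and, for constant $\zeta_i$, satisfies

$$\|\xi(t)-\pi(\zeta_i)\|\le M_0e^{-a(t-t_0)}\|\xi(t_0)-\pi(\zeta_i)\|.$$

If $T\ge a^{-1}\log(4M_0)$, the state error shrinks by a factor of at least four in each round. A set-point change $\Delta$ adds at most $\operatorname{Lip}(\pi)\|\Delta\|$ to it. Hence (1) holds with $M=M_0\operatorname{Lip}(o)\operatorname{Lip}(\pi)$. This covers stabilized multi-integrators of different orders, and requires no minimum-phase property.

The parameter that measures the difficulty of safety is

$$\Lambda=MD/s\ge1.$$

A *controller* is a deterministic rule that knows $\mathcal X,\mu,\theta,M,s,D$ and chooses $\zeta^k$ from the record of $x(t)$ and $F(x(t))$ for $t\le(k-1)T$.

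**Problem 1.** Find a controller with the following properties, for every game and every response of the players allowed by Assumptions 1–3.

- **(O1)** $x(t)\in\mathcal X$ for all $t\ge0$.
- **(O2)** $x(t)\to x^*$, with as few rounds as possible needed for a given accuracy.

**Remark 2.** Each kind of uncertainty is simple to handle alone. If $F$ is known, the players can follow the segment to $x^*$ and halve the error in $O(\Lambda)$ rounds. If the players are known to move in lockstep along the segment to each set-point, arriving within the round, then the extragradient method is safe and needs $O(\kappa)$ rounds [16]. Theorem 2 shows that the two costs do not simply add.

## 3 Safe GNE seeking with unknown dynamics

Throughout this section, we translate coordinates so that $x(0)=0$. Let $\chi\in[1,\kappa]$ be a known number such that

$$\|F(x)-F(y)\|\,\|x-y\|\le\chi\,(F(x)-F(y))^\top(x-y),\qquad x,y\in\mathcal X. \tag{2}$$

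Assumption 1 always permits $\chi=\kappa$.

### 3.1 Safe transitions

For $\tau\in(0,1)$, let $\mathcal X_\tau=(1-\tau)\mathcal X$. By convexity, $\mathbb B(p,\tau s)\subset\mathcal X$ for every $p\in\mathcal X_\tau$.

**Lemma 1.** *The solution $x_\tau$ of $\mathrm{VI}(\mathcal X_\tau,F)$ satisfies $\|x_\tau-x^*\|\le\chi\tau D$.*

**Proof.** Test the inequality for $x_\tau$ at $(1-\tau)x^*$, and the one for $x^*$ at $x_\tau/(1-\tau)$. Multiplying the second by $1-\tau$ and adding gives

$$(F(x_\tau)-F(x^*))^\top(x_\tau-x^*+\tau x^*)\le0.$$

The claim follows from (2) and $\|x^*\|\le D$, since $F$ is injective. $\square$

Call a sequence of set-points *certified* by radii $\rho_k\ge0$ if

$$\mathbb B(\zeta^k,\rho_k)\subset\mathcal X,\qquad \rho_k\ge\tfrac12\rho_{k-1},\qquad M\|\zeta^k-\zeta^{k-1}\|\le\tfrac12\rho_k. \tag{3}$$

The middle condition is a discrete-time barrier inequality.

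**Lemma 2.** *Under (3), $x(t)\in\mathbb B(\zeta^k,\rho_k)\subset\mathcal X$ throughout round $k$. If $\zeta^k$ is held for $L$ more rounds, the tracking error is then at most $4^{-L}\rho_k$.*

**Proof.** Let $e_0=0$ and $e_k=e_{k-1}/4+M\|\zeta^k-\zeta^{k-1}\|$. By (1) and Minkowski's inequality, $\|x(t)-\zeta^k\|\le e_k$ in round $k$. Induction using (3) gives $e_k\le\rho_k$, and each idle round divides $e_k$ by four. $\square$

Withdrawing from the boundary makes the travel time logarithmic in the distance.

**Lemma 3.** *Let $\tau\le1/2$ and $p,q\in\mathcal X_\tau\cap\mathbb B(0,4D)$. There is a certified sequence from $p$ to $q$, with first and last radius $\tau s$, that takes at most*

$$2+192\,\Lambda\log\Big(1+\frac{\|p-q\|}{\tau D}\Big) \tag{4}$$

*rounds. Its balls lie within distance $2\|p-q\|+\tau D$ of $p$.*

**Proof.** Assume $p\ne q$ and put $\beta=\|p-q\|/(8D)\le1$. Travel along the two segments that join $p$ and $q$ to $p'=(1-\beta)p$. Each has length at most $12\beta D$.

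The ball of radius $(\tau+\beta/2)s$ about $p'$ lies in $\mathcal X$. By convexity, the point at fraction $u$ of the way from $p$ or $q$ to $p'$ can be given the radius $(\tau+u\beta/2)s$. Two points of one segment with radii $\rho<\rho'$ are at distance at most $24D(\rho'-\rho)/s$. Thus (3) holds, in either direction, if $\rho'/\rho\le1+1/(48\Lambda)$.

Spacing the radii geometrically gives (4). The last claim follows from $\|p'-p\|\le\|p-q\|/2$ and $s\le D$. $\square$

### 3.2 Distributed algorithm design

Let $L=\lceil5\log_2\kappa\rceil+L_0$, where $L_0$ is a sufficiently large absolute integer. The controller runs in epochs $j=0,1,\dots$. Epoch $j$ starts at a set-point $z_j$, with $z_0=0$, and uses

$$E=2^{-j}D,\qquad \tau=\frac{E}{4\chi D},\qquad \nu=2^{-L}E,\qquad \mathcal Y=\mathcal X_\tau\cap\mathbb B(z_j,2E). \tag{5}$$

To *move* to $q\in\mathcal Y$, the players follow Lemma 3, hold $q$ for $L$ rounds, and measure their partial gradients. Denote the measurement by $\tilde F(q)$. By Lemma 2,

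$$\|\tilde F(q)-F(q)\|\le\theta\nu. \tag{6}$$

The *length* of a move is the distance between its endpoints.

Write $\mathcal P(\alpha,c)$ for $\mathrm{VI}(\mathcal Y,F+\alpha(\cdot-c))$, and call $\alpha\ge0$ its weight. Adding a term $\lambda(\cdot-c')$ gives another such problem, of weight $\alpha+\lambda$. Each routine below acts on a problem $\mathcal P(\alpha,c)$. It starts at the current set-point and ends at its output.

**Routine A** (for $\alpha\ge2\theta$). Repeat $L$ times: move from the current point $y$ to $\Pi_{\mathcal Y}(c-\tilde F(y)/\alpha)$.

**Sweep** (with a parameter $K\ge1$ and an inner routine). Let $p$ be the starting point. Put $\lambda_l=2\theta\,(1+\frac1{2K})^{-l}$, and let $m\ge0$ be the first index with $\lambda_m\le(\mu+\alpha)/8$.

1. Apply Routine A to the problem with the added term $\lambda_0(\cdot-p)$. Call the output $\tilde y_0$, and set $\tilde y_{-1}=\tilde y_0$.
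2. For $l=1,\dots,m$, move to $\Pi_{\mathcal Y}(2\tilde y_{l-1}-\tilde y_{l-2})$; we call this move a *jump*. Then apply the inner routine to $\mathcal P(\alpha,c)$ with the added term $\lambda_l(\cdot-p)+K\lambda_l(\cdot-\tilde y_{l-1})$. Call the output $\tilde y_l$.

The sweep outputs $\tilde y_m$. By the choice of $m$,

$$m=O(KL),\qquad K\lambda_l\ge K(\mu+\alpha)/12\quad(1\le l\le m). \tag{7}$$

**Routine B** (for any $\alpha$). Perform $L$ successive sweeps with $K=24\max\{1,\theta/(\mu+\alpha)\}$ and inner routine A. By (7), every subproblem has weight at least $2\theta$.

**Epoch.** Hold $z_j$ for $L+1$ rounds with radius $\tau s$, and measure $\tilde F(z_j)$. Perform three successive sweeps on $\mathcal P(0,0)$ with $K=\chi^{2/3}$ and inner routine B. The output is $z_{j+1}$.

**Remark 3.** Each player updates only its own block of every vector. The only joint operations are norms and projections onto $\mathcal Y$.

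For the constraints $Gx-H=\sum_i(g_ix_i-h_i)\le0$ of [13], the optimality conditions give $\Pi_{\mathcal Y}(v)=z_j+\beta(v-z_j)-G^\top\lambda$ for some scalar $\beta$ and vector $\lambda$. These can be found from $GG^\top$, $Gz_j$, $H$, $G(v-z_j)$ and $\|v-z_j\|^2$. Each of these quantities is a sum of local terms. One pass up and down a spanning tree therefore computes the projection exactly, without a rank condition. For other convex sets, we assume that the projection is available.

### 3.3 Convergence analysis

The next lemma shows that the jumps account for almost all of the motion in step 2 of a sweep.

**Lemma 4.** *Suppose a sweep starts at distance $r$ from the solution $\bar y$ of $\mathcal P(\alpha,c)$, and each subproblem is solved to within $\eta$. Let $r_l$ be the distance from the starting point of subproblem $l$ to its solution. Then:*

1. *$\|\tilde y_m-\bar y\|\le r/2+(m+1)\eta$;*
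2. *each jump has length at most $2r/K+2m\eta$;*
3. *$r_0\le2r$ and $\sum_{l=1}^m r_l\le mrK^{-3/2}+4m^2\eta$.*

**Proof.** Let $y_l$ be the sequence obtained with exact solutions, and set $y_{-1}=y_0$. By (F2) and induction,

$$\|y_l-\bar y\|\le r,\qquad \|\tilde y_l-y_l\|\le(l+1)\eta\qquad(l\ge0). \tag{8}$$

Put $v_l=y_l-y_{l-1}$, $a_l=v_l-v_{l-1}$ and $w_l=Kv_l+y_l-p$. Then $v_0=0$, and

$$-\lambda_lw_l\in F(y_l)+\alpha(y_l-c)+N_{\mathcal Y}(y_l).$$

For $l\ge1$, monotonicity gives $\big(w_l-(1+\frac1{2K})w_{l-1}\big)^\top v_l\le0$. Since $\|y_{l-1}-p\|\le2r$, this implies

$$\big((K+1)v_l-(K+\tfrac12)v_{l-1}\big)^\top v_l\le\frac rK\|v_l\|. \tag{9}$$

Hence $(K+1)\|v_l\|\le(K+\frac12)\|v_{l-1}\|+r/K$, and $\|v_l\|\le2r/K$ by induction. It follows that $\|w_m\|\le4r$, so (F1) gives $\|y_m-\bar y\|\le r/2$. Together with (8) and nonexpansiveness of the projection, this proves the first two claims.

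Inequality (9) also gives

$$(K+\tfrac12)\,a_l^\top v_l\le\frac rK\|v_l\|-\frac12\|v_l\|^2\le\frac{r^2}{2K^2}.$$

Thus $\|v_l\|^2-\|v_{l-1}\|^2+\|a_l\|^2\le r^2/K^3$. Summing and applying the Cauchy–Schwarz inequality yields $\sum_{l=1}^m\|a_l\|\le mrK^{-3/2}$.

Since $2y_{l-1}-y_{l-2}=y_l-a_l$, jump $l$ ends within $\|a_l\|+3l\eta$ of $y_l$. By (F2), the solution of subproblem $l$ is within $l\eta$ of $y_l$. Finally, $r_0=\|p-y_0\|\le2r$. This proves the third claim. $\square$

**Lemma 5.** *Suppose (6) holds, and let $r$ be the initial distance to the solution of $\mathcal P(\alpha,c)$.*

1. *Routine A has error at most $5\nu$. Its $L$ moves have total length at most $3r+2L\nu$.*
2. *Routine B has error $O(\kappa L\nu)$. It makes $O(L^3\max\{1,\theta/(\mu+\alpha)\})$ moves, of total length $O(Lr+\kappa^2L^3\nu)$.*

**Proof.** The set $\mathcal Y$ has diameter at most $4E$, so $2^{-L}r\le4\nu$.

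In Routine A, the solution is the fixed point of the $\frac12$-contraction $y\mapsto\Pi_{\mathcal Y}(c-F(y)/\alpha)$. By (6), the error after $l$ moves is at most $2^{-l}r+\nu$. This gives the first claim.

In Routine B, we have $K\le24\kappa$ and $\eta=5\nu$. By Lemma 4, the error after $l$ sweeps is at most $2^{-l}r+O(\kappa L\nu)$. A sweep that starts at distance $r'$ makes $O(KL^2)$ moves. By Lemma 4 and the first claim, their total length is $O(Lr'+\kappa^2L^2\nu)$. Summing over the $L$ sweeps gives the second claim. $\square$

**Theorem 1.** *Under Assumptions 1–3 and (2), the controller keeps $x(t)\in\mathcal X$ for all $t\ge0$. During epoch $j$, it satisfies $\|x(t)-x^*\|\le12\cdot2^{-j}D$. Each epoch lasts*

$$O\big(\kappa\log^5(2\kappa)+\Lambda\chi^{2/3}\log^2(2\kappa)\big)$$

*rounds. In particular, Assumptions 1–3 alone give $\tilde O(\kappa+\Lambda\kappa^{2/3})$ rounds per epoch.*

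**Proof.** We show by induction that $z_j\in\mathcal X_\tau$ and $\|z_j-x^*\|\le E$. Both hold for $j=0$.

*Safety.* The induction hypothesis gives $\mathcal Y\subset\mathbb B(0,4D)$, so Lemma 3 applies to every move. The radius $\tau s$ is halved between epochs, which (3) allows. Lemma 2 therefore gives safety and (6). Points of $\mathcal Y$ are within $3E$ of $x^*$ and within $4E$ of each other. By Lemma 3, $\|x(t)-x^*\|\le12E$.

*Accuracy.* Lemma 1 gives $\|x_\tau-x^*\|\le E/4$. Hence $\|x_\tau-z_j\|\le5E/4$, and $x_\tau$ solves $\mathcal P(0,0)$. The three sweeps of the epoch have $K=\chi^{2/3}\le\kappa$, $m=O(KL)$ and $\eta=O(\kappa L\nu)$. By Lemma 4,

$$\|z_{j+1}-x_\tau\|\le5E/32+O(\kappa^2L^2\nu).$$

The definition of $L$ gives

$$\kappa^3L^4\nu\le L^42^{-L/5}\,E/\kappa. \tag{10}$$

None of the constants so far depends on $L_0$. For large $L_0$, we thus obtain $\|z_{j+1}-x_\tau\|\le E/4$ and $\|z_{j+1}-x^*\|\le E/2$. Also $z_{j+1}\in\mathcal X_\tau\subset\mathcal X_{\tau/2}$, which completes the induction.

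*Duration.* By (7) and Lemma 5, each of the $O(KL)$ calls to Routine B makes $O(\kappa L^3/K)$ moves. The epoch therefore has $O(\kappa L^4)$ moves. The holding times and the first term of (4) contribute $O(\kappa L^5)$ rounds.

It remains to sum the logarithms in (4), where $\tau D=E/(4\chi)$. Outside the calls to Routine B there are $O(KL)$ moves, each contributing at most $\log(1+16\chi)=O(L)$. By Lemmas 4 and 5 and (10), the moves inside those calls have total length

$$O\big(L(mEK^{-3/2}+m^2\eta)+m\kappa^2L^3\nu\big)=O(KL^2E/\chi).$$

Since $\log(1+u)\le u$, they contribute $O(KL^2)$. The second term of (4) thus totals $O(\Lambda KL^2)$ rounds. $\square$

## 4 A lower bound for all safe controllers

### 4.1 The constraint set

Let $D\ge4s$ and $\sigma=2s/D\le1/2$, so that $\Lambda=2M/\sigma$. Rescale lengths so that $D=\sqrt2$. Take an even number $N$ of players with scalar decisions, and put

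$$u_0=N^{-1/2}(1,1,\dots,1)^\top,\qquad u_{-1}=N^{-1/2}(1,-1,\dots,1,-1)^\top.$$

Define

$$\mathcal X=\{x:\ |u_{-1}^\top x|\le\sigma\,u_0^\top x\},\qquad x(0)=u_0. \tag{11}$$

These two affine constraints require the totals of two groups, such as supply and demand, to agree within a relative tolerance. The distance from $u_0$ to the boundary is $\sigma/\sqrt{1+\sigma^2}\ge s$. We call $h=u_0^\top x\ge0$ the *height* of $x\in\mathcal X$.

In the *nominal response*, $x(t)$ runs at constant speed from $\zeta^{k-1}$ to $\zeta^k$ during round $k$. This response satisfies (1).

**Lemma 6.** *Suppose a controller satisfies (O1) on (11), and the response has been nominal before round $k$. If $h$ is the height of $\zeta^{k-1}$, then*

$$N^{-1/2}\|\zeta^k-\zeta^{k-1}\|_1\le8h/\Lambda. \tag{12}$$

**Proof.** Let $\Delta=\zeta^k-\zeta^{k-1}$. Condition (1) allows any subset of the players to go first to $\zeta_i^{k-1}+M\Delta_i$ while the others wait. For the constraint normals $g^\pm=\pm u_{-1}-\sigma u_0$, safety therefore requires

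$$M\sum_i(g_i^\pm\Delta_i)_+\le-(g^\pm)^\top\zeta^{k-1}.$$

The entries $g_i^+$ and $g_i^-$ have opposite signs and magnitude at least $1/(2\sqrt N)$. Adding the two inequalities gives $M\|\Delta\|_1/(2\sqrt N)\le2\sigma h$. $\square$

**Remark 4.** For $M=1$, this proof uses only uncertainty about which players move first. It also shows that safe players who start at height zero can never move. Strict feasibility therefore cannot be dropped from Theorem 1.

### 4.2 A game that hides its equilibrium

Let $K$ be a large integer, $b=K^{-1/2}$ and $\mu_0=1/(20K)$. A *chain of length $K$* is a monotone Lipschitz map $\Phi=(\Phi_0,\dots,\Phi_K)$ of $(h,y)\in[0,\infty)\times\mathbb R^K$ with two properties.

- **(C1)** If $j\ge1$, $y_j\le h$ and $y_l=0$ for all $l>j$, then $\Phi_l(h,y)=0$ for all $l>j$.
- **(C2)** Some $y^*\in[0.9b,b]^K$ satisfies $\Phi_0(0,y^*)\ge0$ and $\Phi_l(0,y^*)=-\mu_0y_l^*$ for all $l\ge1$.

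By (C1), coordinate $j+1$ stays invisible until coordinate $j$ exceeds the height. The difficulty is to make one height control all $K$ links while keeping the Lipschitz constant near $\sqrt K$.

**Lemma 7.** *For all sufficiently large $K$, there is a chain of length $K$ with Lipschitz constant $O(\sqrt K\log K)$.*

**Proof.** We use two devices. Projection onto nonincreasing sequences ensures that at most one link crosses the height. A convex–concave coupling with the height supplies the damping needed at that link.

*Construction.* Let $\hat y$ be the projection of $y$ onto the cone $\mathcal C=\{y_1\ge\dots\ge y_K\ge0\}$. Put $\delta=bK^{-2}$ and $\bar h=h+\delta$. For $\gamma\ge0$, define

$$\phi(\gamma)=8\log\Big(1+\frac{\min\{\gamma,1\}}{\delta}\Big),\qquad \psi(\gamma)=\int_0^\gamma\phi,\qquad \vartheta=\sqrt K\,\phi(1).$$

Then $5\le\vartheta=O(\sqrt K\log K)$. For $z\ge0$, let $\gamma\in[0,z]$ be the unique solution of $\gamma+\bar h\phi(\gamma)/\vartheta=z$, and set

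$$V(z,h)=\bar h\,\phi(\gamma),\qquad W(z,h)=\psi(\gamma).$$

Both functions are locally Lipschitz. With $\varrho=(1+\bar h\phi'(\gamma)/\vartheta)^{-1}\in(0,1]$, their partial derivatives for $\gamma\ne1$ are

$$V_z=\vartheta(1-\varrho),\qquad V_h=W_z=\varrho\,\phi(\gamma),\qquad W_h=-\varrho\,\phi(\gamma)^2/\vartheta. \tag{13}$$

If $z<\bar h<1$, then $\bar h\phi'(\gamma)=8\bar h/(\gamma+\delta)\ge4$. Since $\vartheta\ge4$, this gives

$$V_z(z,h)\ge2\qquad(z<\bar h<1). \tag{14}$$

Finally, let $f_0=b$ and $f_l=\min\{\max\{\hat y_l,\bar h\},1\}$ for $1\le l\le K$. Define

$$
\begin{aligned}
\Phi_0&=K\psi(b)+h-\sum_{l=1}^KW(\hat y_l,h),\\
\Phi_l&=f_l-f_{l-1}+V(\hat y_l,h)+2(y_l-\hat y_l),\qquad 1\le l\le K.
\end{aligned} \tag{15}
$$

*Property (C1).* We have $\hat y_j\le\max\{0,y_j,\dots,y_K\}$ for every $j$. Otherwise, capping the entries $\hat y_j,\dots,\hat y_K$ at this maximum would give a closer point of $\mathcal C$. Under the hypotheses of (C1), it follows that $\hat y_j\le h$ and $\hat y_l=0$ for $l>j$. Hence $f_l=\min\{\bar h,1\}$ for all $l\ge j$. Since $V(0,h)=0$, (C1) holds.

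*Property (C2).* Starting from $y_0^*=b$, define $y_l^*\in(0,y_{l-1}^*)$ by

$$(1+\mu_0)y_l^*+V(y_l^*,0)=y_{l-1}^*.$$

Each decrement is at most $\mu_0b+\delta\phi(b)$, which is at most $b/(10K)$ for large $K$. Thus $y^*\in\mathcal C\cap[0.9b,b]^K$. At $(0,y^*)$ we have $f_l=\hat y_l=y_l^*$ and $W(y_l^*,0)\le\psi(b)$. This gives (C2).

*Monotonicity.* The map (15) is locally Lipschitz on a convex set, so it suffices to examine its Jacobian almost everywhere. For almost every $y$, projection onto the polyhedral cone $\mathcal C$ agrees locally with the orthogonal projection onto

$$\mathcal S=\{e:\ e_l=e_{l'}\text{ if }\hat y_l=\hat y_{l'},\quad e_l=0\text{ if }\hat y_l=0\}.$$

We also discard the null set where $\bar h=1$, some $\hat y_l$ equals $1$ or $\bar h$, or some $\gamma(\hat y_l,h)$ equals $1$.

Let a dot denote differentiation in a direction $(d_0,d)$. Write $d=e+e^\perp$ with $e\in\mathcal S$ and $e^\perp\perp\mathcal S$, so that the derivative of $\hat y$ is $e$. We split $\sum_{l=0}^Kd_l\dot\Phi_l$ into three parts.

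First, the terms $h$ and $2(y-\hat y)$ contribute

$$d_0^2+2\|e^\perp\|^2. \tag{16}$$

Second, consider the terms $V$ and $W$, evaluated at $(\hat y_l,h)$. The vector with entries $V_ze_l+V_hd_0$ belongs to $\mathcal S$, because $V_h(0,h)=0$. Its inner product with $d$ therefore equals its inner product with $e$. By (13), the mixed terms cancel, and the contribution is

$$\sum_lV_z\,e_l^2-d_0^2\sum_lW_h\ \ge\ \sum_lV_z\,e_l^2. \tag{17}$$

Third, the terms $f_l-f_{l-1}$ contribute $g^\top d$, where $g_l=\dot f_l-\dot f_{l-1}$. If $\bar h>1$, then $g=0$ and we are done.

Suppose $\bar h<1$. Let $i\le j$ be the numbers of entries of $\hat y$ above $1$ and above $\bar h$, respectively. Since $\hat y$ is nonincreasing,

$$\dot f_l=0\ \ (0\le l\le i),\qquad \dot f_l=e_l\ \ (i<l\le j),\qquad \dot f_l=d_0\ \ (l>j).$$

Thus $g_l=0$ for $l\le i$ and for $l>j+1$, and

$$\sum_{l\le j}g_le_l=\sum_{l\le j}g_l\dot f_l=\tfrac12\dot f_j^2+\tfrac12\sum_{l\le j}g_l^2.$$

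If $j<K$, then $g_{j+1}=d_0-\dot f_j$, so $\dot f_j^2\ge\frac12g_{j+1}^2-d_0^2$. With the convention $e_{K+1}=0$, we obtain in all cases

$$
\begin{aligned}
g^\top d&\ge\tfrac14\|g\|^2-\|g\|\big(|e_{j+1}|+\|e^\perp\|\big)-\tfrac12d_0^2\\
&\ge-2e_{j+1}^2-2\|e^\perp\|^2-\tfrac12d_0^2.
\end{aligned} \tag{18}
$$

When $j<K$, we have $\hat y_{j+1}<\bar h<1$. By (14), the quantity (17) is therefore at least $2e_{j+1}^2$. The three contributions have a nonnegative sum, so $\Phi$ is monotone.

*Lipschitz constant.* By (13), we have $0\le V_z\le\vartheta$, $\sum_lV_h^2\le\vartheta^2$ and $|\sum_lW_h|\le\vartheta$. The terms $V$ and $W$ thus have a Jacobian of norm at most $2\vartheta$. Since $\|g\|\le2\|d\|+|d_0|$, the remaining terms add at most $\sqrt5+2$. Hence $\Phi$ is $3\vartheta$-Lipschitz. $\square$

### 4.3 Complexity analysis

**Theorem 2.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $M\ge1$ and $D\ge4s$, and consider (11) with an even number $N\ge C\Lambda\kappa$ of players. For every deterministic controller satisfying (O1), there is a game satisfying Assumptions 1 and 2 in which the nominal response obeys*

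$$\|x(t)-x^*\|>D/2\qquad\text{for all }\ t\le c\Big(\kappa+\Lambda\big(\kappa/\log\kappa\big)^{2/3}\Big)T.$$

*If the class of games is restricted to those satisfying Assumption 1 on all of $\mathbb R^N$, the conclusion holds for $t\le c\,(\kappa+\Lambda\sqrt\kappa)\,T$.*

**Proof.** *From a chain to a game.* Let $\Phi$ be a chain of length $K$, with $8\le K\le\kappa$, and let $u_{-1},u_0,\dots,u_K$ be orthonormal. Define

$$F(x)=\mu_0x+\sum_{l=0}^K\Phi_l(h,y)\,u_l,\qquad h=u_0^\top x,\quad y_l=u_l^\top x. \tag{19}$$

This map is $\mu_0$-strongly monotone on $\mathcal X$, with condition number at most $1+20K\operatorname{Lip}(\Phi)$. Multiplying it by $\mu/\mu_0$ gives the prescribed modulus and changes nothing below. It is a pseudo-gradient, because decisions are scalar: take $J_i(\cdot,x_{-i})$ to be an antiderivative of the increasing function $F_i(\cdot,x_{-i})$.

At $x^*=\sum_{l\ge1}y_l^*u_l$, property (C2) makes $F(x^*)$ a nonnegative multiple of $u_0$. Hence $x^*$ is the v-GNE, and $\|x^*-u_0\|\le\sqrt2=D$.

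*Flat directions.* Every subspace of $\mathbb R^N$ of dimension at least $N/2$ contains a unit vector $u$ with $\|u\|_\infty\le\sqrt{2/N}$. Indeed, an extreme point of its intersection with $[-1,1]^N$ has at least $N/2$ entries equal to $\pm1$. Call such a unit vector *flat*.

*The adversary.* Let $R=\lfloor K\Lambda/240\rfloor$. We run the nominal response for $R$ rounds and choose the vectors $u_l$ along the way. Start with a counter $j=1$ and a flat $u_1$ orthogonal to $u_{-1}$ and $u_0$.

When the controller issues $\zeta^k$, test whether $u_j^\top\zeta^k>u_0^\top\zeta^k$. If so, choose a flat $u_{j+1}$ orthogonal to all earlier $u_l$ and to $\zeta^1,\dots,\zeta^k$, and increase $j$ by one. After round $R$, choose the remaining orthonormal vectors orthogonal to all set-points. These choices are possible because $K+R+2\le N/2$.

With the updated counter, both ends of the segment traveled in round $k$ satisfy $y_j\le h$ and $y_l=0$ for $l>j$. The whole segment therefore does. By (C1), the measurements on it do not depend on the vectors chosen later. Thus the record is at every stage that of a game (19), and Lemma 6 applies.

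*Counting rounds.* By (12), one round changes the height, and any flat coordinate, by at most $12/\Lambda$ times the current height. When $u_j$ is chosen, the current set-point has $y_j=0$ and some height $h_0$. After $k$ more rounds, both $|y_j|$ and $|h-h_0|$ are at most

$$h_0\big((1+12/\Lambda)^k-1\big).$$

The inequality $y_j>h$ therefore requires $(1+12/\Lambda)^k>3/2$, and hence $k>\Lambda/30$.

After $R$ rounds, the counter is thus at most $1+K/8\le K/4$. At least $3K/4$ of the coordinates $y_l$ have remained zero, so

$$\|x(t)-x^*\|^2\ge\tfrac34K(0.9b)^2>\tfrac12=D^2/4\qquad(t\le RT). \tag{20}$$

The chain of Lemma 7 gives condition number $O(K^{3/2}\log K)$. We may therefore take $K=\Omega((\kappa/\log\kappa)^{2/3})$, which proves the second term of the bound.

*The term $\kappa$.* Use (19) with $\Phi_0=0$ and $\Phi_l=y_l-y_{l-1}$, where $y_0=b$. This map is monotone and $2$-Lipschitz everywhere. It satisfies (C2) with $y_l^*=b(1+\mu_0)^{-l}$. It satisfies (C1) with $y_j=0$ in place of $y_j\le h$. Let the adversary increase its counter in every round. Then (20) holds with $R=\lfloor K/8\rfloor$, and we may take $K=\Omega(\kappa)$. Choosing the harder of the two games proves the first statement.

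*Globally monotone games.* Take

$$\Phi_0=Kb-\sum_{l=1}^{K-1}(y_l-h)_+,\qquad \Phi_1=y_1-b,\qquad \Phi_l=y_l-(y_{l-1}-h)_+\ \ (l\ge2).$$

With $I=\{l<K:y_l>h\}$, the quadratic form of its Jacobian is

$$\|d\|^2-\sum_{l\in I}(d_l-d_0)(d_{l+1}+d_0).$$

Each product is at most $(d_l+d_{l+1})^2/4\le(d_l^2+d_{l+1}^2)/2$, so the map is monotone on all of $\mathbb R^{K+1}$. It is $O(K)$-Lipschitz. It satisfies (C1), and (C2) with $y_l^*=b(1+\mu_0)^{-l}$. The condition number of (19) is then $O(K^2)$, so we may take $K=\Omega(\sqrt\kappa)$. Together with the linear game above, this proves the second statement. $\square$

**Remark 5.** Suppose that $F$ is also $1/\theta$-cocoercive on $\mathcal X$, as in a game with a convex $\theta$-smooth potential on $\mathbb R^n$. Then (2) holds with $\chi=\sqrt\kappa$, and Theorem 1 gives $\tilde O(\kappa+\Lambda\kappa^{1/3})$ rounds per epoch.

In the setting of Theorem 2, this is optimal up to logarithms over cocoercive games. Indeed, a $\mu$-strongly monotone, $\sqrt{\mu\theta}$-Lipschitz map is $1/\theta$-cocoercive, so Theorem 2 applies with $\sqrt\kappa$ in place of $\kappa$. The linear game in its proof is $1/(2+\mu_0)$-cocoercive and supplies the term $\kappa$.

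## 5 Example: following the interior-point path

Consider (11) with $N\ge4$ and a flat vector $u_1$ orthogonal to $u_{-1}$ and $u_0$. Let $y=u_1^\top x$, $\kappa\ge2$, and

$$F(x)=\mu x+\omega\,(h\,u_1-y\,u_0),\qquad \omega=\mu\sqrt{\kappa^2-1}.$$

This game has condition number $\kappa$ and v-GNE $x^*=0$.

Add a logarithmic barrier for the two constraints, with any common positive weight. The barrier does not depend on $y$, so the penalized equilibrium satisfies $\mu y+\omega h=0$. By symmetry, its components orthogonal to $u_0$ and $u_1$ vanish. The interior-point path is therefore a ray, on which the distance to $x^*$ equals $\kappa h$.

Suppose a safe controller keeps its set-points on this ray. By (12), each round changes $y$ by at most $12h/\Lambda$. It therefore changes $h$ by at most $12h/(\Lambda\sqrt{\kappa^2-1})$. Every halving of the error takes $\Omega(\Lambda\kappa)$ rounds, even if the game is known. When $\Lambda\ge\kappa^{1/3}$, the bound of Theorem 1 is smaller by a factor $\tilde\Omega(\kappa^{1/3})$.

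## 6 Conclusion

We considered safe GNE seeking with sampled set-points, known convex constraints, measured gradients, and players known only through a transient bound. For games that are strongly monotone and Lipschitz on the constraint set, exact exponential convergence is possible from every strictly feasible rest point. For deterministic controllers and sufficiently many players, the optimal worst-case number of rounds needed to halve the initial error bound is $\kappa+\Lambda\kappa^{2/3}$, up to logarithms.

Several questions remain. If Assumption 1 holds on the whole space, the exponent of $\kappa$ multiplying $\Lambda$ is shown here only to lie between $1/2$ and $2/3$. The lower bound concerns the first halving, and does not show that every later one is equally costly. It also lets the players' response vary between rounds, so time-invariant players that can be identified online may be easier. Unknown constraints, noisy measurements and randomized controllers are not treated.
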